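\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Uad}{\mathbb{U}^{\mathrm{ad}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Large entropy solutions and optimal boundary control of the isothermal Euler equations on a network, up to choking at the vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasilinear isothermal Euler system with friction and gravity is studied on an arbitrary finite network, with the Kirchhoff law and continuity of the pressure at junctions. The controls are entry pressures, exit fluxes and compression ratios. Data and controls may have arbitrarily large finite variation, provided that pressures and ratios are bounded away from zero and the flow starts subsonically at the vertices. We construct an entropy solution that exists for all time unless the flow chokes at a vertex. Choking means that the speed of sound is reached there, either in the limit or in the Riemann problem at the final time. At an exit with prescribed flux, vanishing pressure and an outflow speed of half the sound speed also count as choking. Away from the vertices, supersonic flow and shocks of any strength are allowed. It follows that subsonic state constraints bound the variation of these solutions on every finite horizon, uniformly over bounded sets of controls. Among the entropy solutions obeying this bound, the state-constrained optimal control problem has a solution whenever it is feasible. Uniqueness is not addressed.
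\end{abstract}
\noindent{\bf Keywords:} gas networks, isothermal Euler equations, entropy solutions, large data, continuation criterion, optimal boundary control, pointwise state constraints

\section{Introduction}

This paper concerns gas flows with large data on networks of pipelines, and their optimal control. The question is easiest to explain for one pipe $(0,L)$. In units in which the speed of sound is one, the pressure $p$ and the flux $q$ obey
\begin{equation}\label{one}
\begin{gathered}
p_t+q_x=0,\qquad q_t+\Big(\frac{q^2}{p}+p\Big)_x=-\beta\frac{q|q|}{p}-\gamma p,\\
(p,q)(0,\cdot)=(p_0,q_0),\qquad p(t,0)=\Phi_1(t),\quad q(t,L)=\Phi_2(t).
\end{gathered}
\end{equation}
The constants $\beta\ge0$ and $\gamma$ account for friction and slope. The velocity is $u=q/p$, and $|u|$ is the Mach number. Given an objective $J$, a set $\Uad$ of controls and a compact set $\K$ of permitted states, the operator of the pipe wants to
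\[
\text{minimize } J(\Phi,p,q)\quad\text{subject to}\quad \Phi\in\Uad,\quad \eqref{one},\quad (p,q)(t,x)\in\K\ \text{ a.e.}
\]

Bongarti and Hinterm\"uller \cite{BH} analysed this problem on trees for the semilinear model, in which $q^2/p$ is dropped. They build solutions inside $\K$, starting from a steady state, for small controls and a short horizon. Their motivation is the operation of gas networks and markets, which they pursue for a linearized model in \cite{BH2}. In that application, however, the horizon covers many acoustic transit times and the controls are not small. Networks contain cycles and compressors, and fast control actions create shocks. The one restriction that is always enforced is the state constraint. We therefore ask whether \emph{the state constraint itself can replace every smallness assumption}, for the unsimplified system. The difficulty is that a bound on the amplitude of a solution does not obviously bound its variation.

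On the line, Nishida \cite{N} proved global existence for isothermal flow with data of large variation. His functional has since been combined with source terms \cite{PRV,AG}, with boundary conditions and friction in one pipe \cite{LT}, and with phase interfaces \cite{ABCD}. It is not monotone at a junction with the usual conditions \cite{BHK}, because such a junction can multiply the strength of the arriving waves by a factor close to $3$. The existing theory of weak solutions at junctions \cite{CHS,CGHS} gives arriving waves a larger weight and pays for interactions with Glimm's quadratic potential. It yields well-posedness and optimal controls, but it needs small total variation and, with friction, is local in time. Compensated compactness gives large isentropic flows on networks, with entropy flux inequalities at the junction in place of pressure continuity \cite{H,HHW}. Recent control results for the quasilinear system \cite{GHSZ} work with $H^2$ solutions. To our knowledge, no estimate for large variation has been available on general networks with the standard coupling.

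Our contributions are the following.
\begin{itemize}
\item[(i)] On any finite network, for data and controls of arbitrarily large variation that start subsonically at the vertices, we construct an entropy solution that can only break down by choking at a vertex. The threshold is the speed of sound. At exits with prescribed flux we also need an outflow speed below $1/2$ and a positive pressure.
\item[(ii)] Subsonic state constraints give a variation bound for these solutions on every finite horizon. Optimal controls exist in the class defined by this bound, as soon as the problem is feasible.
\end{itemize}
The main tool is a nonlinear measure of wave strength. It allows arriving waves to weigh almost five times as much as departing ones, and still does not increase in any subsonic interaction. No interaction potential is needed, and hence no smallness.

Section \ref{model} describes the state system. Section \ref{main} states and discusses the results. Section \ref{state} contains the proofs for the state system, and Section \ref{control} treats the control problem.

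\section{The isothermal Euler system on a network of pipelines}\label{model}

Consider a finite graph, possibly with cycles. Its $k$-th edge is a pipe $(0,L_k)$ with diameter $D_k>0$ and constants $\beta_k\ge0$, $\gamma_k\in\R$. In each pipe we impose
\begin{equation}\label{euler}
p_t+q_x=0,\qquad q_t+(q^2/p+p)_x=-\beta_kq|q|/p-\gamma_kp,
\end{equation}
together with the energy inequality
\begin{equation}\label{energy}
\big(\tfrac12pu^2+p\ln p\big)_t+\big(q(\tfrac12u^2+\ln p+1)\big)_x\le-\beta_kp|u|^3-\gamma_kq .
\end{equation}
Reversing a pipe only changes the signs of $q$, $u$ and $\gamma_k$. \emph{Whenever we work at or near a vertex, we orient the adjacent pipes away from it.} Let $\kappa(v)$ be the set of pipe ends at the vertex $v$. Every vertex has one of four types, with the following conditions on the traces.
\begin{itemize}
\item \emph{Junction}, of any degree: all $p_k$, $k\in\kappa(v)$, coincide, and $\sum_{k\in\kappa(v)}D_k^2q_k=0$. A junction of degree one is a closed end.
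\item \emph{Entry}, of degree one: $p=\Phi_v(t)$.
\item \emph{Exit}, of degree one: $q=-\Phi_v(t)$.
\item \emph{Compressor}, of degree two: $p_2=\Phi_v(t)p_1$ and $D_1^2q_1+D_2^2q_2=0$.
\end{itemize}
The direction of the flow is nowhere prescribed. A \emph{control} is a family $\Phi=(\Phi_v)$ of right-continuous functions on $[0,\infty)$. We require locally bounded variation of $\Phi_v$ at exits, and of $\ln\Phi_v$ at entries and compressors.

\medskip
\noindent{\bf Notation.} We put $a=\ln p$ and describe a state by its Riemann invariants
\[
U=(w,z)=(u+a,\,u-a)\in\R^2 .
\]
Sums and differences of states are always taken in these coordinates. A state is \emph{subsonic} if $|u|<1$. A \emph{profile} is a family of functions $U^k\in BV((0,L_k);\R^2)$. In particular, its pressure is bounded away from zero. Variations in $x$ are summed over the pipes. We set $r_0=\frac13\min L_k$. For $0<r\le r_0$, we let $Z_r$ be the set of points at distance at most $r$ from a vertex. Given a lower bound $p_*>0$ for the exit pressures, the variation of the control is measured by
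\[
\varpi(s,t)=\sum_{\text{entries, compressors}}\TV(\ln\Phi_v;[s,t])+\frac1{p_*}\sum_{\text{exits}}\TV(\Phi_v;[s,t]).
\]
The letter $C$ denotes constants that depend only on the network and its coefficients.

\begin{definition}
An \emph{entropy solution} on $[0,T]$ is a function $U\in C([0,T];L^1)\cap L^\infty(0,T;BV)$ that takes the initial data, satisfies \eqref{euler} and \eqref{energy} in the sense of distributions in every pipe, and whose traces satisfy the vertex conditions for a.e.\ $t$.
\end{definition}

\begin{definition}\label{sub}
A profile $U$ is \emph{subsonic at the vertices}, for a given value of the control, if the Riemann problem at every vertex $v$ has a subsonic solution. This means that there are states $b_k$, $k\in\kappa(v)$, such that
\begin{itemize}
\item[(i)] the $b_k$ satisfy the vertex conditions;
\item[(ii)] $b_k$ is joined to $U^k(0+)$ by one shock or rarefaction of the second family, possibly trivial;
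\item[(iii)] $b_k$ and $U^k(0+)$ are subsonic, and at an exit $b_k$ has $u>-1/2$.
\end{itemize}
\end{definition}
This holds, for example, if the traces are subsonic, satisfy the vertex conditions and have outflow speed below $1/2$ at the exits.

\section{Main results and discussion}\label{main}

\begin{theorem}[\bf Existence up to choking]\label{thm1}
Let $\Phi$ be a control, and let $U_0$ be a profile that is subsonic at the vertices for $\Phi(0)$. There are $T^*\in(0,\infty]$ and a function $U$ that is an entropy solution on $[0,T]$ for every $T<T^*$, has subsonic traces at the vertices for a.e.\ $t$, and has the following properties.
\begin{itemize}
\item[\bf(i)] If $T^*<\infty$, then at least one of the following occurs:
\begin{itemize}
\item[(a)] at some vertex $v$, the essential upper limit of $|u(t,x)|$ as $(t,x)\to(T^*,v)$ is at least $1$;
\item[(b)] as $t\uparrow T^*$, $U(t)$ converges in $L^1$ to a profile that is not subsonic at the vertices for $\Phi(T^*)$;
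\item[(c)] at some exit, the essential infimum of the pressure over $(0,T^*)$ is zero.
\end{itemize}
\item[\bf(ii)] Let $T\le T^*$ be finite and $0<r\le r_0$. Suppose that $\esssup_{(0,T)\times Z_r}|u|<1$, and that the exit pressures are at least $p_*>0$ a.e.\ in $(0,T)$. Put
\[
A=Ce^{CT/r}\big(1+\TV(U_0)+\varpi(0,T)\big).
\]
Then $\TV(\ln p(t))\le A$ and $\TV(u(t))\le e^A$ for $t<T$. Moreover, the traces of $U$ at the vertices have essential variation at most $A$ on $(0,T)$.
\end{itemize}
\end{theorem}

Thus neither a blow-up of the variation nor a vacuum can end the solution on its own. The bound in (ii) does not depend on how close the Mach number comes to one in $Z_r$. It assumes nothing about the flow outside $Z_r$.

\begin{remark}
Alternative (c) is impossible if the exit fluxes are bounded away from zero, since $p>|q|$ there. Without exits, the threshold in (a) and (b) is exactly the speed of sound. This is the natural limit of the vertex conditions, which prescribe one relation per pipe end. The value $1/2$ at exits comes from the proof: at that speed the reflection coefficient of an exit reaches $3$.
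\end{remark}

\begin{remark}
The subsonic region is not invariant, even for constant controls. Take one pipe with $\beta=\gamma=0$ and two entries, with pressures $1$ and $e^\sigma$, where $\sigma=2\arsinh(3/8)>0.7$. The states $(p,u)=(1,0)$ and $(e^\sigma,-3/4)$ form a subsonic shock that travels to $x=0$. When it arrives, the only candidate in Definition \ref{sub} has $u=-3/4-\sigma<-1$. This is the situation of (b).
\end{remark}

We turn to the control problem. Fix any $T>0$, a profile $U_0$, and compact sets $\K_k\subset\{p>0,\ |q|<p\}$, for instance boxes. Let $\Uad$ be a bounded, closed and convex set of controls in $H^1(0,T)$, of any size. We assume that its components at entries and compressors have a common positive lower bound, and we extend controls by constants beyond $T$. Write $\mathbb V_T(U)$ for the sum of $\sup_{t<T}\TV(U(t))$ and the essential variation on $(0,T)$ of the traces. For a target $(p_d,q_d)\in L^2$, a weight $\varsigma\ge0$ and $R>0$, consider
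\begin{equation}\tag{$P_R$}\label{PR}
\begin{aligned}
&\text{minimize}&&J(\Phi,U)=\tfrac12\|(p,q)-(p_d,q_d)\|_{L^2}^2+\tfrac\varsigma2\|\Phi\|_{H^1}^2\\
&\text{subject to}&&\Phi\in\Uad,\quad U\text{ is an entropy solution on }[0,T]\text{ with data }U_0,\ \Phi,\\
&&&(p^k,q^k)\in\K_k\text{ a.e. for all }k,\quad \mathbb V_T(U)\le R .
\end{aligned}
\end{equation}

\begin{theorem}[\bf Existence of optimal controls]\label{thm2}
There is a number $R_0$, depending only on the network, $T$, $U_0$, $\Uad$ and the $\K_k$, with the following properties.
\begin{itemize}
\item[\bf(i)] Let $U$ be given by Theorem \ref{thm1} for some $\Phi\in\Uad$. If $U$ satisfies the pointwise state constraints on $(0,T')$, where $T'\le\min\{T,T^*\}$, then $\mathbb V_{T'}(U)\le R_0$. If in addition $T'=T^*$, then (b) occurs.
\item[\bf(ii)] Problem \eqref{PR} has a solution whenever it has a feasible point. It has one if $R\ge R_0$ and $U_0$ is a steady state with values in the $\K_k$ whose constant control lies in $\Uad$.
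\end{itemize}
\end{theorem}

By (i), for $R\ge R_0$ the last constraint in \eqref{PR} excludes none of the solutions of Theorem \ref{thm1} that satisfy the other constraints.

\begin{remark}
We do not prove uniqueness, and this is why \eqref{PR} is posed over pairs of controls and states. We also give no condition on the data that rules out choking, and no optimality system of the kind derived in \cite{BH}.
\end{remark}

\section{Existence and continuation for the state system}\label{state}

We first find a measure of wave strength that increases neither in pipes nor at vertices. We then use it in Glimm's scheme, both to keep the approximations subsonic near the vertices and to estimate them. The estimate loses no constant when it is iterated, so the construction can be restarted infinitely often.

\subsection{Waves in a pipe}

Let $h(\sigma)=\sigma$ for $\sigma\ge0$ and $h(\sigma)=2\sinh(\sigma/2)$ for $\sigma<0$. The wave curves of the homogeneous system are well known \cite{N}. From left to right, a $1$-wave changes $(a,u)$ by $(-\sigma,h(\sigma))$, and a $2$-wave changes it by $(\sigma,h(\sigma))$. The wave is a rarefaction if $\sigma>0$ and a shock if $\sigma<0$. Every jump $X=U_r-U_l$ determines a unique pair $(\sigma_1,\sigma_2)$ through
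\[
\Delta a=\sigma_2-\sigma_1,\qquad \Delta u=h(\sigma_1)+h(\sigma_2).
\]
We call the resulting self-similar solution the \emph{fan} of the jump. The characteristic speeds are $u\mp1$. Hence in a subsonic fan the $1$-wave has speeds in $(-2,0)$, and the $2$-wave has speeds in $(0,2)$.

Put $N(X)=|\sigma_1|+|\sigma_2|$. Then
\begin{equation}\label{Nb}
|\Delta a|\le N\le|\Delta a|+|\Delta u|,\qquad|\Delta u|\le2\sinh(N/2).
\end{equation}
The next lemma is classical \cite{N,PRV}. We include the short proof.

\begin{lemma}\label{nish}
We have $N(X+Y)\le N(X)+N(Y)$. Moreover, $N$ does not increase if $\Delta a$ is kept fixed and $\Delta u$ is multiplied by a number in $[0,1]$.
\end{lemma}
\begin{proof}
Let $\sigma_1,\sigma_2$ belong to $X+Y$. If $\sigma_1\sigma_2\le0$, then $N=|\Delta a|$. If both are positive, then $N=\Delta u$. In both cases the inequality follows, since $h(\sigma)\le|\sigma|$.

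Let both be negative. Let $S_i$ and $R_i$ be the sums of $|\sigma|$ over the $i$-shocks and the $i$-rarefactions of $X$ and $Y$. Since $\Delta a$ is additive, $|\sigma_i|=S_i-R_i+e$ with the same $e$ for $i=1,2$. If the inequality failed, then $e>R_1+R_2$, so $|\sigma_i|>S_i$. This would give $-\Delta u>\sum_i2\sinh(S_i/2)\ge-\Delta u$, by superadditivity of $\sinh$.

For fixed $\Delta a$, the number $\Delta u$ increases with $\sigma_1$, and $N$ is convex in $\sigma_1$. At $\Delta u=0$ we have $\sigma_1\sigma_2\le0$, so $N$ takes its minimum $|\Delta a|$ there. This gives the last claim.
\end{proof}

We now use the \emph{strength} $s=\sigma+h(\sigma)$ as parameter and put $f_0(s)=\sigma-h(\sigma)$. In the coordinates $(w,z)$, a $1$-wave is the jump $(-f_0(s),s)$ and a $2$-wave is the jump $(s,-f_0(s))$. We have $f_0=0$ for $s\ge0$. For $s<0$, the function $f_0$ is strictly convex, with $f_0'=-\tanh^2(\sigma/4)$. The same coefficient governs reflected waves in \cite{AG,ABCD}, where shocks receive a constant extra weight. We instead give them a nonlinear discount.

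Fix $s^*>0$, let $\ell=|f_0'(-s^*)|<1$, and choose $1<\mu<1/\ell$. Define
\[
f(s)=\begin{cases}f_0(s),&s\ge-s^*,\\ |s|f_0(-s^*)/s^*,&s<-s^*,\end{cases}
\qquad\qquad\varphi(s)=|s|-\mu f(s).
\]
The function $f$ is nonincreasing and $\ell$-Lipschitz. By the contraction principle, every $X=(X_w,X_z)\in\R^2$ has unique \emph{strengths} $s_i=s_i(X)$ with
\begin{equation}\label{str}
X_w=s_2-f(s_1),\qquad X_z=s_1-f(s_2).
\end{equation}
If both are at least $-s^*$, they are the strengths of the true fan. The truncation only serves to make the following inequalities global. For $1\le K<\mu$ set
\[
G_K(X)=K\varphi(s_1)+\varphi(s_2).
\]
Since $\varphi(s)\ge(1-\mu\ell)|s|$, this quantity is comparable to $|X|$.

\begin{lemma}\label{gauge}
For all $X,Y\in\R^2$,
\begin{align}
|G_K(X)-G_K(Y)|&\le|X_w-Y_w|+K|X_z-Y_z|,\label{lip}\\
G_K(X+Y)&\le G_K(X)+G_K(Y).\label{tri}
\end{align}
Suppose that equality holds in \eqref{tri}. Then for $i=1,2$ we have $s_i(X+Y)=s_i(X)+s_i(Y)$ and $s_i(X)s_i(Y)\ge0$. If moreover $-s^*\le s_i(X+Y)<0$, then one of $s_i(X)$, $s_i(Y)$ is zero.
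\end{lemma}
\begin{proof}
Let $\delta(s,s')=f(s+s')-f(s)-f(s')$. We claim that
\begin{align}
|\varphi(s)-\varphi(s')|&\le|s-s'|-\mu|f(s)-f(s')|,\label{p1}\\
\varphi(s+s')&\le\varphi(s)+\varphi(s')-\mu|\delta(s,s')|,\label{p2}
\end{align}
and that \eqref{p2} is strict if $ss'<0$.

If $ss'\ge0$, both are equalities. For \eqref{p1} this follows from $\mu\ell<1$. For \eqref{p2} it follows from $\delta\ge0$, which holds because $f(s)/|s|$ is nondecreasing in $|s|$ on $s<0$. Now let $s<0<s'$. The right side of \eqref{p1} is then $\varphi(s)+\varphi(s')$. With $d=\min\{|s|,s'\}$ we have $-\ell d\le\delta\le0$. Therefore
\[
\varphi(s+s')-\varphi(s)-\varphi(s')=-2d+\mu|\delta|<-\mu|\delta| .
\]

Let $s_i$ and $s_i'$ be the strengths of $X$ and $Y$, and let $e_i=|f(s_i)-f(s_i')|$. By \eqref{p1} and \eqref{str},
\[
|G_K(X)-G_K(Y)|\le K\big(|X_z-Y_z|+e_2-\mu e_1\big)+|X_w-Y_w|+e_1-\mu e_2 .
\]
This gives \eqref{lip}.

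Let $Z$ be the jump with strengths $s_i+s_i'$, and let $\delta_i=\delta(s_i,s_i')$. Then $X+Y=Z+(\delta_1,\delta_2)$. By \eqref{lip} and \eqref{p2},
\[
G_K(X+Y)\le G_K(X)+G_K(Y)-(K\mu-1)|\delta_1|-(\mu-K)|\delta_2| .
\]
Equality in \eqref{tri} forces $\delta_1=\delta_2=0$ and $s_is_i'\ge0$. Finally, strict convexity gives $\delta(s,s')>0$ whenever $s,s'<0$ and $s+s'\ge-s^*$.
\end{proof}

From now on, except in Lemma \ref{sonic}, we take
\[
s^*=2+2\arsinh1,\qquad\mu=5,\qquad G=G_{4.9}.
\]
Then $\ell=3-2\sqrt2<1/5$. Since $\arsinh1>7/8$, we also have $f_0(-s^*)/s^*=\frac{1-\arsinh1}{1+\arsinh1}<\frac1{15}$. Hence
\begin{equation}\label{num}
f(s)\le\tfrac1{15}|s|,\qquad\tfrac23|s|\le\varphi(s)\le|s|\qquad\text{for all }s\in\R .
\end{equation}
A wave of strength $s$ changes $u$ by $(s-f(s))/2$. This increases with $s$ and equals $-2$ at $s=-s^*$. So \emph{waves between subsonic states are not affected by the truncation}.

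If a fan is cut at one of its values, both parts are again fans. The quantity $N$ is additive under such a cut. For subsonic fans $G$ is additive too, and $G$ and $N$ are comparable.

\subsection{Waves at a vertex}

At a junction let $\theta_k=D_k^2/\sum_{j\in\kappa(v)}D_j^2$. At other vertices let $\theta_k=1$. For vectors indexed by $\kappa(v)$ put $\|y\|=\sum\theta_k|y_k|$. For a family of states $b=(w,z)$ put $\|b\|=\|w\|+\|z\|$.

\begin{lemma}\label{Rlem}
There is a continuous map $R_v$ such that the conditions at $v$ read $w=R_v(z,\Phi_v)$; at an exit this holds among the states with $u>-1/2$. For all $z,z'$,
\begin{equation}\label{three}
\|R_v(z,\Phi)-R_v(z',\Phi)\|\le3\|z-z'\| .
\end{equation}
If the states $(R_v(z,\Phi),z)$ have $|u|\le1$, then $\|R_v(z,\Phi')-R_v(z,\Phi)\|$ is at most $C|\ln\Phi'-\ln\Phi|$ at entries and compressors, and at most $C|\Phi'-\Phi|/p$ at exits.
\end{lemma}
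\begin{proof}
We use $u=z+a$ and $w=z+2a=2u-z$. At a junction the conditions say that $a_k=a$ and $\sum\theta_ku_k=0$. Thus $w_k=z_k-2\sum_j\theta_jz_j$. At an entry, $w=z+2\ln\Phi$. The claims are clear in both cases.

At a compressor let $\nu=D_1^2/(D_1^2+\Phi D_2^2)$. Then $a_1=-\nu z_1-(1-\nu)(z_2+\ln\Phi)$ and $a_2=a_1+\ln\Phi$. The absolute column sums of $\partial w/\partial z$ are $|1-2\nu|+2\nu$ and $|1-2\nu|+2(1-\nu)$, which gives \eqref{three}. Replacing $\Phi$ by $\Phi'$ changes $a_1$ by
\[
-(\nu'-\nu)(u_1-u_2)-(1-\nu')(\ln\Phi'-\ln\Phi),
\]
and $|\nu'-\nu|\le|\ln\Phi'-\ln\Phi|$.

At an exit the condition is $ue^u=-\Phi e^z$. Let $\omega$ be the inverse of $u\mapsto ue^u$ on $[-1/2,\infty)$, extended to the left by the constant $-1/2$. Put $R_v=2\omega(-\Phi e^z)-z$. Then $\partial_zR_v$ equals either $-1$ or $(u-1)/(u+1)\in[-3,1]$. The last claim holds because $\omega$ is Lipschitz and $e^z\le e/p$.
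\end{proof}

We call $b=(w,z)$ \emph{compatible} with $\Phi$ if $w=R_v(z,\Phi)$. For states $U=(U_k)_{k\in\kappa(v)}$ put
\[
H_K(b,U)=\sum_k\theta_kG_K(U_k-b_k),\qquad I(b,U)=\sum_k\theta_k\varphi\big(s_1(U_k-b_k)\big).
\]
Thus $I$ measures the waves that move towards the vertex. The next lemma identifies the solution of the Riemann problem at $v$ as a nearest compatible state.

\begin{lemma}\label{node}
For all $U$ and $\Phi$ there is exactly one compatible $B=B(U,\Phi)$ with $I(B,U)=0$. Put $\Gamma(U,\Phi)=H_K(B,U)$, which does not depend on $K$, and $c_0=1/100$. Then every compatible $b$ satisfies
\begin{equation}\label{star}
\Gamma(U,\Phi)+c_0\|b-B\|\le\sum_k\theta_kG(U_k-b_k).
\end{equation}
\end{lemma}
\begin{proof}
The function $H_{4.7}(\cdot,U)$ is continuous and coercive. So it has a minimizer $b=(w,z)$ among the compatible states. Let $s_1,s_2$ be the vectors of strengths of $U-b$, and let $M=b+(-f(s_1),s_1)$ be the middle states. Let $b'$ be the compatible state with second component $z+s_1$. Then $M-b'=(y,0)$, and \eqref{three} and \eqref{num} give
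\[
\|y\|\le\big(3+\tfrac1{15}\big)\|s_1\|\le4.6\,I(b,U).
\]
By \eqref{tri} and \eqref{lip},
\[
H_{4.7}(b',U)\le\|y\|+\|\varphi(s_2)\|\le H_{4.7}(b,U)-0.1\,I(b,U).
\]
Hence $I=0$ at the minimizer. Call it $B$, and write $U-B=(\bar s,-f(\bar s))$.

Now let $b$ be any compatible state, with strengths $s_1,s_2$. Then
\[
B-b=\big(s_2-\bar s-f(s_1),\ s_1-f(s_2)+f(\bar s)\big).
\]
By \eqref{three}, $\|s_2-\bar s\|\le\frac{46}{15}\|s_1\|+\frac35\|s_2-\bar s\|$, so $\|s_2-\bar s\|\le8\|s_1\|$. It follows that
\[
\|B-b\|\le4\big(1+\tfrac85\big)\|s_1\|\le20\,I(b,U).
\]
This proves uniqueness. It also proves \eqref{star}, because $H_{4.9}=H_{4.7}+I/5\ge\Gamma+I/5$.
\end{proof}

When the states $b_k$ of Definition \ref{sub} exist, they form $B(U,\Phi)$. We may also regard an interior point of a pipe as a junction of two pipes of equal diameter. In that case $B$ is the middle state given by \eqref{str}. The following lemma applies to vertices and to interior points alike.

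\begin{lemma}[\bf Rigidity]\label{rigid}
Suppose that the Riemann problem with data $\bar U$ and control value $\bar\Phi$ has a subsonic solution. For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $|\Phi-\bar\Phi|\le\eta$, let $b$ be compatible with $\Phi$, and let $V_k$ be states with
\[
\sum_k\theta_k\big[G(V_k-b_k)+G(\bar U_k-V_k)\big]\le\Gamma(\bar U,\bar\Phi)+\eta .
\]
Then $\|b-B(\bar U,\bar\Phi)\|\le\varepsilon$, and each $V_k$ is within $\varepsilon$ of a value of the Riemann solution in pipe $k$.
\end{lemma}
\begin{proof}
By compactness it suffices to treat $\eta=\varepsilon=0$. By \eqref{tri} and \eqref{star}, we then have $b=B(\bar U,\bar\Phi)$. Moreover, equality holds in \eqref{tri} for $X=V_k-b_k$ and $Y=\bar U_k-V_k$. Here $X+Y$ is a $2$-wave of strength greater than $-s^*$. By Lemma \ref{gauge}, $X$ and $Y$ are $2$-waves, and either both are rarefactions or one is trivial.
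\end{proof}

\subsection{Local existence}

For $g=G$ or $g=N$, let $\var_g(U;E)$ be the supremum of $\sum g(U(x_{i+1})-U(x_i))$ over finite increasing sequences in $E$. Profiles are taken right-continuous. Let $b$ be a family of states at all vertices, and regard $b_k$ as the value of $U^k$ at the vertex. For $0<r\le r_0$ define
\[
\F_r(U,b)=\frac3r\int_{r/3}^{2r/3}\Big[\sum_v\sum_{k\in\kappa(v)}\theta_k\var_G(U^k;[0,\xi])+\sum_k\var_N(U^k;[\xi,L_k-\xi])\Big]d\xi .
\]
Thus $G$ is used near the vertices and $N$ elsewhere. We write $B(U,\Phi)$ for the vertex states computed from the traces of $U$, and we sum norms over the vertices. The functional has the following properties.
\begin{itemize}
\item[(F1)] $\F_r$ is lower semicontinuous when $U$ converges in $L^1$ and $b$ converges. Indeed, pass to a subsequence that converges a.e. For a.e.\ $\xi$ the suprema can be taken over points of convergence, and Fatou's lemma applies.
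\item[(F2)] $\F_r$ depends on $b$ only through the terms $\theta_kG(U^k(0+)-b_k)$. So it is Lipschitz in $b$. For compatible $b$, inequality \eqref{star} gives $\F_r(U,B)+c_0\|b-B\|\le\F_r(U,b)$, where $B=B(U,\Phi)$.
\item[(F3)] By \eqref{Nb}, $\TV(\ln p)+\|U(0+)-b\|\le C\F_r$ and $\TV(u)\le C\F_r+2\sinh(\F_r/2)$. If $U$ is subsonic at the vertices, then $\F_r(U,B)\le C(1+\TV(U))$.
\item[(F4)] For piecewise constant $U$, $\F_r$ is a sum over the jumps, including those from $b$ to the traces. A jump $X$ at distance $d$ from the nearest pipe end $k$ contributes $\chi(d)\theta_kG(X)+(1-\chi(d))N(X)$. Here $\chi=1$ on $[0,r/3]$, $\chi=0$ beyond $2r/3$, and $\chi$ is affine in between.
\end{itemize}
A profile is called \emph{$r$-subsonic} if it is subsonic at the vertices and its fan at every other point of $Z_r$ is subsonic.

\begin{proposition}\label{local}
Let $U_0$ be $r$-subsonic for $\Phi(t_0)$. There are $\tau>0$, an entropy solution $U$ on $[t_0,t_0+\tau]$ with $U(t_0)=U_0$, and subsonic vertex states $b(t)$ with the following properties. We have $b(t_0)=B(U_0,\Phi(t_0))$. The states $b(t)$ are compatible with $\Phi(t)$ wherever $\Phi$ is continuous, and they are the traces of $U(t)$ for a.e.\ $t$. For all $\rho\in(0,r]$ and $t\in(t_0,t_0+\tau]$,
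\begin{equation}\label{est}
\F_\rho(U(t),b(t))+c_0\TV(b;[t_0,t])\le e^{C(t-t_0)/\rho}\big[\F_\rho(U(t_0),b(t_0))+C(t-t_0)+C\varpi(t_0,t)\big].
\end{equation}
Here $p_*$ is any positive essential lower bound for the exit pressures on $(t_0,t)$.
\end{proposition}
\begin{proof}
We use Glimm's scheme \cite{G} with splitting. Divide each pipe into $n$ cells of length $\Delta x_k=L_k/n$. Let $\Delta t=\lambda/n$ and $t_j=t_0+j\Delta t$, with $\lambda$ fixed below. Initially each cell carries the value of $U_0$ at its midpoint, except that the end cells carry the traces. Fix numbers $y_j\in(0,1)$. Given the piecewise constant profile $U_j$, put $B_j=B(U_j,\Phi(t_j))$ and proceed as follows.
\begin{itemize}
\item Solve the Riemann problems at all cell edges and vertices for the time $\Delta t$.
\item In each cell, sample the result at the relative position $y_j$.
\item Keep $p$, and advance $u$ by the flow of $u'=-\beta_ku|u|-\gamma_k$ for the time $\Delta t$.
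\end{itemize}
Write $\F^j_\rho=\F_\rho(U_j,B_j)$. The initial sampling can only enlarge the intervals in the definition of $\F_\rho$ by one cell at each cut. Hence $\limsup_n\F_\rho^0\le\F_\rho(U_0,B_0)$.

\emph{Step 1: one time step.} Assume that at step $j$ all Riemann problems in $Z_r$ have subsonic solutions, and that no wave travels as far as half a cell. Let $n$ be large.

Sampling cuts each fan into two parts. One part stays, and the other moves to a neighbouring edge or vertex. Each new jump is the sum of the parts found at its position. For the moment we keep the vertex states $B_j$. By (F4), Lemma \ref{nish} and \eqref{tri}, the functional can increase only because $\chi$ changes along the move. This concerns only parts of subsonic fans. The resulting factor is at most $1+C/(n\rho)$. Moreover, these parts have speed less than $2$. They do not move at all unless
\[
\min\{y_j,1-y_j\}\le2\lambda/\min L_k .
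\]
Call such a step \emph{active}.

The friction step multiplies each $\Delta u$ by a number in $(0,1]$, so $N$ does not increase. Between subsonic states this number is $1-O(\Delta t)$. By \eqref{lip}, $G$ then grows at most by the factor $1+C\Delta t$. The jumps at the vertices change by at most $C\Delta t$.

Finally, replace $B_j$ by the state that has the same $z$ and is compatible with $\Phi(t_{j+1})$, and then replace this state by $B_{j+1}$. Lemma \ref{Rlem} and (F2) give
\begin{equation}\label{step}
\F_\rho^{j+1}+c_0\|B_{j+1}-B_j\|\le(1+C\Delta t)\Big(1+\frac{C}{n\rho}\mathbf 1_{\rm active}\Big)\F_\rho^j+C\Delta t+C\varpi_j .
\end{equation}
Here $\varpi_j$ is $\varpi(t_j,t_{j+1})$, computed with the least exit pressure of $B_j$.

\emph{Step 2: the approximations stay subsonic in $Z_r$.} Let $x\in Z_r$ be a vertex or an interior point. Let $\bar U$ be the one-sided limits of $U_0$ at $x$, and $\Gamma_x=\Gamma(\bar U,\Phi(t_0))$. Choose $\varepsilon_x\le1$ so that all states within $\varepsilon_x$ of the Riemann solution at $x$ are subsonic. At an exit we also require $u>-1/2$ within $\varepsilon_x$ of its vertex state. Take $\eta_x$ from Lemma \ref{rigid}.

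Consider the arms of length $3d_x$ that leave $x$, oriented away from $x$. If $x$ is an interior point, we centre the arms at the cell edge that separates the values sampled on its two sides, and $B_j$ denotes the middle state there. In every time step we discard the outermost cell of each arm. On arm $k$, form the chain consisting of $(B_j)_k$, the remaining cell values in their order, and $\bar U_k$. Let $\mathcal L_j$ be the sum of $\theta_kG$ over all links of these chains. The variation of $U_0$ on the open arms tends to zero with $d_x$. So we can fix $d_x$ such that the arms meet no further vertex and $\mathcal L_0\le\Gamma_x+\eta_x/2$ for all large $n$.

Suppose that $\mathcal L_j\le\Gamma_x+\eta_x$ and $|\Phi(t_j)-\Phi(t_0)|\le\eta_x$. Inserting the middle states given by \eqref{str} into a chain does not change $\mathcal L_j$. By \eqref{tri}, Lemma \ref{rigid} therefore applies to $B_j$, to every cell value and to every middle state. All these states are subsonic, and at an exit $B_j$ has $u>-1/2$. So neither truncation is in effect, and all Riemann problems on the arms have subsonic solutions.

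The sampled values in the retained cells are values of these solutions, in the same order. Hence sampling does not increase $\mathcal L_j$. Friction and the change of the control are treated as in Step 1, the last link changing by $O(\Delta t)$. We obtain
\begin{equation}\label{lstep}
\mathcal L_{j+1}\le(1+C\Delta t)\mathcal L_j+C\Delta t+C\varpi_j .
\end{equation}

Cover $Z_r$ by finitely many open $d_x$-neighbourhoods. The vertices are among their centres. As long as $\F_r^j\le\F_r(U_0,B_0)+1$ and the bounds on $\mathcal L_j$ hold, (F3) confines all fans to a fixed compact set of states. Choose $\lambda$ so that waves in this set travel less than half a cell per step. The exit pressures of $B_j$ stay within a factor $e^{1/2}$ of those of $B_0$. Since $\Phi$ is right-continuous, $\sum_j\varpi_j$ over $[t_0,t_0+\tau]$ tends to zero with $\tau$, uniformly in $n$.

By \eqref{step}, \eqref{lstep} and induction, there is therefore $\tau>0$ such that all these bounds persist on $[t_0,t_0+\tau]$. This holds for all large $n$ and all sequences $(y_j)$. We also take $\tau\max L_k/\lambda\le\min d_x$, so that the shrinking arms still cover $Z_r$.

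\emph{Step 3: passage to the limit.} The approximate solutions $U^n$ are bounded in $L^\infty(t_0,t_0+\tau;BV)$. They are uniformly Lipschitz in time with values in $L^1$, up to an error $O(1/n)$. By \eqref{step}, the step functions $b^n(t)=B_j$ have uniformly bounded variation.

Choose the $y_j$ independent and uniformly distributed. We recall Glimm's consistency argument \cite{G,D}. Test the balance of $p$, $q$ or the energy with a $C^1$ function, which need not vanish at the pipe ends. Each sampling produces an error $O(1/n)$. Freezing the test function on cells costs $O(1/n)$ in total. After this, the $j$-th error has mean zero given $y_0,\dots,y_{j-1}$. So the total error is $O(n^{-1/2})$ in mean square. Along a subsequence it tends to zero almost surely, for a countable dense set of test functions. The friction steps produce Riemann sums for the source terms.

By Helly's theorem, along a further subsequence $U^n(t)\to U(t)$ in $L^1$ and $b^n(t)\to b(t)$ for every $t$. The limit satisfies \eqref{euler} and \eqref{energy}. Its weak formulation holds up to the pipe ends, with boundary flux $(q,q^2/p+p)$ evaluated at $b(t)$. So $b(t)$ and the trace of $U(t)$ have the same flux for a.e.\ $t$. Both are subsonic by Step 2. The flux is injective on subsonic states, because $p\mapsto p+q^2/p$ increases for $p>|q|$. Hence $b$ is the trace. Compatibility passes to the limit where $\Phi$ is continuous, and $u>-1/2$ at exits. Thus the vertex conditions hold.

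By the law of large numbers, almost surely the number of active steps before time $t$ is at most $Cn(t-t_0)+o(n)$. The constant does not depend on $\lambda$. Also, the exit pressures of $B_j$ and of $b$ differ at most by a factor $e$. Iterating \eqref{step} and using (F1) gives \eqref{est}.
\end{proof}

A jump between subsonic states can have a supersonic middle state. To express the continuation criterion through the values of $U$ alone, we show that in this case the solution cannot remain uniformly subsonic.

\begin{lemma}\label{sonic}
Let $U$ be the solution constructed in Proposition \ref{local}, and let $x_0$ be an interior point of a pipe. If $\esssup|u|<1$ on $(t_0,t_0+d)\times(x_0-d,x_0+d)$ for some $d>0$, then the fan of $U_0$ at $x_0$ is subsonic.
\end{lemma}
\begin{proof}
By continuity in $L^1$, the states $U_l=U_0(x_0-)$ and $U_r=U_0(x_0+)$ are subsonic. Suppose that the middle state $U_m$ is not. After reversing the pipe if necessary, $u_m\ge1$. The fan then consists of a $1$-rarefaction of strength $s_1>0$ and a $2$-shock of strength $s_2<0$.

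The approximations take values in a compact set. Choose a new $s^*$ that exceeds the absolute strengths of all fans between states of this set. Choose a corresponding $\mu>1$, and let $G^\sharp$ be the resulting $G_1$. Lemma \ref{gauge} applies to $G^\sharp$, and $G^\sharp$ is additive along all fans that occur.

Consider the chain formed by $U_l$, the cell values in a shrinking interval around $x_0$, and $U_r$. As in \eqref{lstep}, the sum of $G^\sharp$ over its links grows by $O(\Delta t)$ per step. Hence, for every $\eta>0$, it stays below $G^\sharp(U_r-U_l)+\eta$ on a small enough interval and for a short enough time, uniformly in $n$.

Along a sequence $\epsilon\to0$, the functions $U(t_0+\epsilon t,x_0+\epsilon x)$ converge in $L^1_{\rm loc}$, for each $t$, to an entropy solution $W$ of the homogeneous Riemann problem with data $U_l,U_r$. The function $W$ has uniformly bounded variation in $x$ and $\esssup|u|<1$. Also, $W(t)-W(0)$ is Lipschitz in time with values in $L^1(\R)$. For every $t>0$ and a.e.\ $x<x'$,
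\[
G^\sharp(W(t,x)-U_l)+G^\sharp(W(t,x')-W(t,x))+G^\sharp(U_r-W(t,x'))\le G^\sharp(U_r-U_l).
\]
By the equality case of Lemma \ref{gauge},
\[
W(t,x)=U_l+(0,\zeta(t,x))+\mathbf 1_{x>\xi(t)}\,(s_2,-f_0(s_2)),\qquad0\le\zeta\le s_1 ,
\]
for some $\zeta$ and $\xi$. The first component shows that $\xi$ is Lipschitz and $\xi(0)=0$.

For a.e.\ $t$ the jump at $\xi(t)$ satisfies the Rankine--Hugoniot conditions and the energy inequality, so it is a single shock. By the formula for $W$, it is a $2$-shock of strength $s_2$. Since its two states are subsonic, $\xi'>0$.

For $x>\xi(t)$ we have $w=w_r$ and $z\le z_r$. Thus $p\ge p_r$ and $u\le u_r<1$ there. Along the curve $w=w_r$ we have $dq/dp=u-1<0$, so $q\le q_r$. Conservation of mass gives
\[
\frac d{dt}\int_{\xi(t)}^\infty(p-p_r)\,dx=\big[(q-q_r)-\xi'(p-p_r)\big]_{x=\xi(t)+}\le0 .
\]
The integral is nonnegative and vanishes at $t=0$. Hence $W=U_r$ for $x>\xi(t)$. Therefore $W(t,\xi(t)-)=U_m$ for a.e.\ $t$, which contradicts $\esssup|u|<1$.
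\end{proof}

\subsection{Continuation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $r_i=2^{-i}r_0$. A profile that is subsonic at the vertices is $r_i$-subsonic for large $i$, because near a vertex it is uniformly close to its traces. We define increasing times $t_\alpha$ by transfinite recursion, starting from time $0$.

\emph{Successor step.} Suppose that the profile $U(t_\alpha)$ has been constructed. If it is not subsonic at the vertices, we stop with $T^*=t_\alpha$. This is case (b). Otherwise let $r(\alpha)$ be the largest $r_i$ for which it is $r_i$-subsonic. Apply Proposition \ref{local} with this radius, and let $t_{\alpha+1}\in(t_\alpha,t_\alpha+\tau]$ be a point of continuity of $\Phi$. Replace $b(t_{\alpha+1})$ by $B(U(t_{\alpha+1}),\Phi(t_{\alpha+1}))$. By (F2), estimate \eqref{est} remains true.

\emph{Limit step.} Let $t_\alpha$ be the supremum of the earlier times. We stop with $T^*=t_\alpha$ if $t_\alpha=\infty$, or if (a) or (c) holds at this time. Otherwise we show below that $U(t)$ converges to a profile $U(t_\alpha)$, and we put $b(t_\alpha)=B(U(t_\alpha),\Phi(t_\alpha))$.

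\emph{Claim.} Let $\alpha_0<\alpha$ and $t_\alpha<\infty$. Suppose that $r(\alpha')\ge\rho$ whenever $\alpha_0\le\alpha'<\alpha$, and that the exit pressures are at least $p_*$ a.e.\ in $(t_{\alpha_0},t_\alpha)$. Then the profile $U(t_\alpha)$ exists, and \eqref{est} holds with initial time $t_{\alpha_0}$ for all $t\in[t_{\alpha_0},t_\alpha]$.

We prove this by induction on $\alpha$. Estimates of the form \eqref{est} on two consecutive intervals imply the same estimate on their union. This settles successors.

Let $\alpha$ be a limit. The estimate for $t<t_\alpha$ bounds the variation of $b$, so $b(t_\alpha-)$ exists. By (F3), the profiles $U(t)$ are bounded and have bounded variation. By \eqref{euler}, they are Lipschitz in time with values in $L^1$. So they converge to a profile $U(t_\alpha)$. By (F1), the estimate holds for the pair $(U(t_\alpha),b(t_\alpha-))$, without the contribution of a possible jump of $\Phi$ at $t_\alpha$. The state $b(t_\alpha-)$ is compatible with $\Phi(t_\alpha-)$. It has $|u|\le1$ and exit pressures at least $p_*$. By Lemma \ref{Rlem} and (F2), replacing it by $B(U(t_\alpha),\Phi(t_\alpha))$ costs at most the contribution of that jump to $C\varpi$. This proves the claim.

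Now suppose that (a) and (c) fail at a finite limit time $t_\alpha$. Then for some $i$ and $d>0$ we have $\esssup|u|<1$ on $(t_\alpha-d,t_\alpha)\times Z_{r_i}$. By Lemma \ref{sonic}, $r(\alpha')\ge r_{i+1}$ whenever $t_\alpha-d<t_{\alpha'}<t_\alpha$. So the claim applies, and the limit step is justified.

Each successor step passes a new rational number. The recursion therefore stops at a countable ordinal, and (i) holds. By induction on $\alpha$, using the claim and continuity in $L^1$, $U$ is an entropy solution on every $[0,T]$ with $T<T^*$.

For (ii), choose $\rho=r_i\in[r/2,r)$. By Lemma \ref{sonic}, $r(\alpha)\ge\rho$ whenever $t_\alpha<T$. The claim and Proposition \ref{local} give \eqref{est} with initial time $0$ for every $t<T$. The stated bounds now follow from (F3), after enlarging $C$.
\end{proof}

\section{Optimal control problem}\label{control}

\begin{proof}[Proof of Theorem \ref{thm2}]
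(i) On the compact sets $\K_k$ we have $|u|\le M$ and $p\ge p_*$, for some $M<1$ and $p_*>0$. The quantity $\varpi(0,T)$ is bounded on $\Uad$. So Theorem \ref{thm1}(ii), with $r=r_0$, gives a bound $\mathbb V_{T'}(U)\le R_0$ that does not depend on $\Phi$ or $T'$. We may assume $R_0\ge\TV(U_0)$. If $T'=T^*$, the state constraints exclude (a) and (c), so (b) occurs.

(ii) A steady state has constant traces, so $\mathbb V_T=\TV(U_0)\le R_0$. This proves the statement on feasibility.

Let $(\Phi^n,U^n)$ be a minimizing sequence. Along a subsequence, $\Phi^n$ converges weakly in $H^1$ and uniformly to some $\Phi\in\Uad$. The functions $U^n$ are uniformly bounded and have variation at most $R$. By \eqref{euler}, they are uniformly Lipschitz in time with values in $L^1$. Along a further subsequence, $U^n\to U$ in $C([0,T];L^1)$. By Helly's theorem we may also assume that the traces converge a.e.\ to some $b$.

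The limit $U$ satisfies \eqref{euler}, \eqref{energy}, the initial condition and the state constraints. The limit $b$ takes values in the $\K_k$ and satisfies the vertex conditions for $\Phi$. Passing to the limit in the weak formulation with boundary terms shows that $b$ and the trace of $U$ have the same flux. Both are subsonic, so they coincide. Thus $U$ is an entropy solution with control $\Phi$.

By lower semicontinuity of the variation, $\mathbb V_T(U)\le R$. So $(\Phi,U)$ is feasible. The tracking term of $J$ converges, and the control cost is weakly lower semicontinuous. Hence $(\Phi,U)$ is optimal.
\end{proof}

\end{document}
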